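# A short proof of the maximum principle for path-dependent stochastic evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Song and Wang proved a maximum principle for the recursive optimal control of path-dependent stochastic evolution equations with delayed control and delayed terminal cost. They assume a convex control domain, a coercive linear part, coefficients with bounded Fréchet derivatives, and a kernel condition on the path derivatives. We give a short proof under these hypotheses, including existence and uniqueness for the anticipated adjoint equation. The adjoint pair comes from the Riesz representation theorem, and the optimality condition from an exact formula for the increment of the cost. The proof needs no a priori estimate for backward evolution equations, no Itô formula with jumps and no convergence of difference quotients. The kernel condition serves only to identify the adjoint pair with the solution of a backward equation.

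## 1. Introduction

This paper concerns the controlled path-dependent stochastic evolution equation (PSEE)

$$
\left\{\begin{aligned}
dx(t)&=\big[A(t)x(t)+b(t,x_{t-K,t},u_{\mu_1}(t))\big]dt\\
&\quad+\big[B(t)x(t)+\sigma(t,x_{t-K,t},u_{\mu_1}(t))\big]dw(t),\quad t\in[0,T],\\
x(t)&=\gamma(t),\quad u(t)=v_0(t),\quad t\in[-K,0],
\end{aligned}\right.\tag{1.1}
$$

in a Hilbert space $H$. The cost to be minimized is $J(u):=y(0)$, where $(y,z)$ solves the backward stochastic differential equation (BSDE)

$$
-dy(t)=f\big(t,x_{t-K,t},y(t),z(t),u_{\mu_1}(t)\big)dt-z(t)dw(t),\qquad y(T)=h\big(x_{\mu_2}(T)\big).\tag{1.2}
$$

Here $K\ge0$, the operators $A,B$ are random and unbounded, and $w$ is a cylindrical $Q$-Wiener process. The control takes values in a convex set $U$, and $\mu_1,\mu_2$ are finite measures on $[-K,0]$. We write

$$
x_{t-K,t}(r):=x\big((r\vee(t-K))\wedge t\big),\quad r\in[-K,T],\qquad x_\mu(t):=\int_{[-K,0]}x(t+s)\,\mu(ds).
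$$

The local maximum principle for recursive costs is due to Peng [16]. For systems with delay, the adjoint equation is an anticipated BSDE in the sense of Peng and Yang [17]; see Chen and Wu [3] and Guatteri and Masiero [6]. Guatteri, Masiero and Orrieri [7] showed that a delayed terminal cost adds a running terminal term to this equation. Hu and Peng [9] treated general path dependence in finite dimensions, with deterministic coefficients and an adjoint equation of Volterra type.

The maximum principle for (1.1)–(1.2) is Theorem 5.1 of Liu, Song and Wang [11]. They first solve a class of anticipated backward stochastic evolution equations (ABSEEs). This takes an Itô formula with jumps in a Gelfand triple, a priori estimates, the method of continuation, a translation of the solution and an approximation of the data. They then prove that the difference quotients of the state and of the cost converge to the solutions of two variational equations. Later work on Poisson jumps [12], infinite delay [4] and finite-variation drivers [8] also builds the adjoint process from energy estimates for a backward equation.

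Our aim is to prove the theorem of [11] without these steps (Theorem 5.1 below). We keep its hypotheses: coercivity of $(A,B)$, bounded Fréchet derivatives, and a kernel condition on the path derivatives. The argument has two parts.

First, the linearized state equation is an invertible operator on a space of Itô processes, and the adjoint equation is its transpose. The Riesz theorem therefore solves the adjoint equation in one step. To recognize the transpose, it is enough to test against $V$-valued processes, and for these Fubini's theorem and the Itô isometry suffice (Lemma 3.2). Atoms of $\mu_2$ need no separate treatment.

Second, we apply the transposed identity to the actual difference of two states. This gives an exact formula for $J(u)-J(\bar u)$, in which the Taylor remainders are paired with fixed square-integrable processes. A Lipschitz estimate and dominated convergence show that these terms are negligible (Proposition 5.2).

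Both ideas have a long history. Adjoint processes were introduced through duality by Bismut [2] and Bensoussan [1]. The Riesz theorem is used for this purpose by Peng [15], and it underlies the transposition method of Lü and Zhang [13]. For path-dependent systems, the closest precedent is the functional-analytic approach of [9]. Increment formulas go back to Rozonoer [19], and a version of ours occurs in the sufficiency proof of [11]. What we add is the observation that these devices yield the whole theorem, with the adjoint equation solved in the same sense as in [11]. We do not reprove the results of [11] on nonlinear ABSEEs or on the path regularity of their solutions, which the maximum principle does not need.

Section 2 fixes notation and states three classical facts. Section 3 treats the forward equation and the weak form of a backward equation, and Section 4 the path derivative. The maximum principle is proved in Section 5. Section 6 gives an example outside the kernel condition.

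## 2. Preliminaries

All Hilbert spaces are real and separable. Let $V\subset H\subset V^*$ be a Gelfand triple, and let $\mathcal C:=C([-K,T];H)$ with the supremum norm. Let $w$ be a cylindrical $Q$-Wiener process on a Hilbert space $\mathcal K$. Its augmented filtration is $\mathbb F=\{\mathcal F_t\}$, with $\mathcal F_t:=\mathcal F_0$ for $t<0$.

For a Hilbert space $E$, let $\mathcal L_2^0(E)$ be the space of Hilbert–Schmidt operators from $Q^{1/2}\mathcal K$ to $E$, and put $\mathcal L_2^0:=\mathcal L_2^0(H)$. The bracket $\langle\cdot,\cdot\rangle$ denotes an inner product, the duality of $V^*$ with $V$, or the induced duality of $\mathcal L_2^0(V^*)$ with $\mathcal L_2^0(V)$. The constant $C$ may change from line to line.

We use the following spaces.

- $L^2_{\mathbb F}(0,T;E)$ consists of the progressive processes with $\mathbb E\int_0^T\|\phi\|_E^2dt<\infty$.
- $C^2_{\mathbb F}(I;E)$ consists of the continuous adapted processes on an interval $I$ with $\mathbb E\sup_I\|\phi\|_E^2<\infty$.
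- $\mathcal X$ consists of the $x\in C^2_{\mathbb F}([-K,T];H)$ with $x|_{[0,T]}\in L^2_{\mathbb F}(0,T;V)$.
- $\mathbb D:=L^2_{\mathbb F}(0,T;V^*)\times L^2_{\mathbb F}(0,T;\mathcal L_2^0)$.

By the Riesz theorem, the dual of $\mathbb D$ is $\mathbb D^*=L^2_{\mathbb F}(0,T;V)\times L^2_{\mathbb F}(0,T;\mathcal L_2^0)$, under the pairing

$$
\langle\!\langle(\phi,\psi),(p,q)\rangle\!\rangle:=\mathbb E\int_0^T\big(\langle\phi,p\rangle+\langle\psi,q\rangle\big)dt .
$$

For $g\in L^2([0,T]\times\Omega;E)$, we take the progressive version of $\mathbb E^{\mathcal F_t}[g(t)]$. It is the orthogonal projection of $g$ onto $L^2_{\mathbb F}(0,T;E)$.

The operators $A(t,\omega)\in\mathcal L(V,V^*)$ and $B(t,\omega)\in\mathcal L(V,\mathcal L_2^0)$ satisfy the following condition throughout.

**(A)** For every $e\in V$, the processes $Ae$ and $Be$ are progressive. There are constants $\alpha,K_1>0$ and $\lambda\in\mathbb R$ such that, for all $(t,\omega)$ and $e\in V$,

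$$
2\langle A(t)e,e\rangle+\|B(t)e\|^2_{\mathcal L_2^0}\le-\alpha\|e\|_V^2+\lambda\|e\|_H^2,\qquad\|A(t)e\|_{V^*}\le K_1\|e\|_V .
$$

In particular, $\|B(t)e\|_{\mathcal L_2^0}\le C\|e\|_V$.

We take three classical facts from the literature. None involves a delay, or a backward equation with unbounded operators.

**(F1)** ([10]; see also [18, Section 4.2].) For $x_0\in H$ and $(\phi,\psi)\in\mathbb D$, the equation

$$
dx=(Ax+\phi)dt+(Bx+\psi)dw,\qquad x(0)=x_0,
$$

understood in $V^*$, has a unique solution in $L^2_{\mathbb F}(0,T;V)\cap C^2_{\mathbb F}([0,T];H)$. For $t\le T$,

$$
\mathbb E\sup_{r\le t}\|x(r)\|_H^2\le C\Big(\|x_0\|_H^2+\mathbb E\int_0^t\big(\|\phi\|_{V^*}^2+\|\psi\|_{\mathcal L_2^0}^2\big)ds\Big).
$$

**(F2)** ([14]; see [5] for cylindrical noise.) Let $\chi\in L^2(\mathcal F_T;\mathbb R)$. Let $g(t,y,z)$ be real-valued, progressive and uniformly Lipschitz in $(y,z)$, with $g(\cdot,0,0)\in L^2_{\mathbb F}(0,T;\mathbb R)$. Then the BSDE $-dy=g(t,y,z)dt-z\,dw$, $y(T)=\chi$, has a unique square-integrable adapted solution, and

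$$
\mathbb E\sup_{t\le T}|y(t)|^2+\mathbb E\int_0^T\|z\|^2dt\le C\,\mathbb E\Big[|\chi|^2+\int_0^T|g(t,0,0)|^2dt\Big].
$$

**(F3)** (Martingale representation.) Every $\chi\in L^2(\mathcal F_T;E)$ equals $\mathbb E\chi+\int_0^Tq\,dw$ for a unique $q\in L^2_{\mathbb F}(0,T;\mathcal L_2^0(E))$.

## 3. PSEEs and backward equations

### 3.1. The forward equation

Let $\mathfrak b,\mathfrak s$ map $[0,T]\times\Omega\times\mathcal C$ into $H$ and $\mathcal L_2^0$, respectively. Suppose that they are progressive for each fixed path and square integrable at the zero path, and that

$$
\|\mathfrak b(t,\xi)-\mathfrak b(t,\xi')\|+\|\mathfrak s(t,\xi)-\mathfrak s(t,\xi')\|\le C\sup_{-K\le r\le t}\|\xi(r)-\xi'(r)\|_H .
$$

**Lemma 3.1.** *For $\gamma\in C([-K,0];H)$ and $(\phi,\psi)\in\mathbb D$, the equation*

$$
dx=[Ax+\mathfrak b(t,x)+\phi]dt+[Bx+\mathfrak s(t,x)+\psi]dw,\qquad x|_{[-K,0]}=\gamma,
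$$

*has a unique solution $x\in\mathcal X$. If $x'$ corresponds to $(\phi',\psi')$ and the same $\gamma$, then*

$$
\mathbb E\sup_{t\le T}\|x(t)-x'(t)\|_H^2\le C\|(\phi-\phi',\psi-\psi')\|_{\mathbb D}^2 .
$$

*Proof.* Let $\xi\in C^2_{\mathbb F}([-K,T];H)$ equal $\gamma$ on $[-K,0]$. By (F1), the equation with $\mathfrak b(t,\xi),\mathfrak s(t,\xi)$ in place of $\mathfrak b(t,x),\mathfrak s(t,x)$ has a unique solution $\Phi\xi\in\mathcal X$. Define $\Phi'$ in the same way from $(\phi',\psi')$, and put $d_t(\xi,\xi'):=\mathbb E\sup_{r\le t}\|\xi(r)-\xi'(r)\|_H^2$. Then (F1) gives

$$
d_t(\Phi\xi,\Phi'\xi')\le C\int_0^td_s(\xi,\xi')\,ds+C\|(\phi-\phi',\psi-\psi')\|_{\mathbb D}^2 .
$$

Taking $\Phi'=\Phi$ and iterating, we get $d_T(\Phi^n\xi,\Phi^n\xi')\le\frac{(CT)^n}{n!}d_T(\xi,\xi')$. Hence $\Phi$ has a unique fixed point. The estimate follows by taking $\xi=x$, $\xi'=x'$ and applying Grönwall's inequality. ∎

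### 3.2. The weak form of a backward equation

Let $\mathcal W$ be the space of $X\in\mathcal X$ that vanish on $[-K,0]$ and satisfy $dX=a\,dt+c\,dw$ in $V^*$ for some $(a,c)\in\mathbb D$. The pair $(a,c)$ is determined by $X$.

Call $X$ *smooth* if $(a,c)\in L^2_{\mathbb F}(0,T;V)\times L^2_{\mathbb F}(0,T;\mathcal L_2^0(V))$. Every pair in this space defines a smooth element of $\mathcal W$.

**Lemma 3.2.** *Let $m$ be a finite deterministic measure on $(0,T]$, let $\zeta\in C^2_{\mathbb F}([0,T];H)$, and let $G\in L^2_{\mathbb F}(0,T;V^*)$. For $(p,q)\in\mathbb D^*$, the following are equivalent.*

*(i) For $dt\times dP$-almost all $(t,\omega)$, in $V^*$,*

$$
p(t)=\int_{(t,T]}\zeta\,dm+\int_t^TG\,ds-\int_t^Tq\,dw .
$$

*(ii) For every $X\in\mathcal W$, with $dX=a\,dt+c\,dw$,*

$$
\langle\!\langle(a,c),(p,q)\rangle\!\rangle=\mathbb E\int_{(0,T]}\langle\zeta,X\rangle\,dm+\mathbb E\int_0^T\langle G,X\rangle\,dt.\tag{3.1}
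$$

*Proof.* Put $\Gamma(t):=\int_{(0,t]}\zeta\,dm+\int_0^tG\,ds$. Using (F3) in $V^*$, define $\tilde q$ and $\tilde p$ by

$$
\Gamma(T)=\mathbb E\Gamma(T)+\int_0^T\tilde q\,dw,\qquad\tilde p(t):=\mathbb E^{\mathcal F_t}[\Gamma(T)-\Gamma(t)].
$$

We show that each of (i) and (ii) is equivalent to $(p,q)=(\tilde p,\tilde q)$.

*Step 1. Condition (i).* The pair $(\tilde p,\tilde q)$ satisfies the equation in (i) by construction. Conversely, if (i) holds, conditioning on $\mathcal F_t$ gives $p=\tilde p$. Then $\int_t^T(q-\tilde q)dw=0$ for almost every $t$, so $q=\tilde q$ by the Itô isometry.

*Step 2. Smooth test processes.* The right side of (3.1) is $\mathbb E\int_{(0,T]}\langle d\Gamma,X\rangle$. Let $X$ be smooth, and write $X(s)=\int_0^sa\,dt+N(s)$ with $N(s):=\int_0^sc\,dw$. Fubini's theorem and conditioning on $\mathcal F_t$ give

$$
\mathbb E\int_{(0,T]}\Big\langle d\Gamma(s),\int_0^sa\,dt\Big\rangle=\mathbb E\int_0^T\langle\Gamma(T)-\Gamma(t),a(t)\rangle dt=\mathbb E\int_0^T\langle\tilde p,a\rangle dt .
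$$

The processes $\zeta,G$ are adapted, $m$ is deterministic, and $N(s)=\mathbb E^{\mathcal F_s}N(T)$. With the Itô isometry, this gives

$$
\mathbb E\int_{(0,T]}\langle d\Gamma(s),N(s)\rangle=\mathbb E\langle\Gamma(T),N(T)\rangle=\mathbb E\int_0^T\langle\tilde q,c\rangle dt .
$$

Thus, for smooth $X$, (3.1) says that $\mathbb E\int_0^T(\langle p-\tilde p,a\rangle+\langle q-\tilde q,c\rangle)dt=0$. This holds for all smooth $X$ if and only if $(p,q)=(\tilde p,\tilde q)$.

*Step 3. General test processes.* Let $\Lambda$ be the positive self-adjoint operator in $H$ associated with the closed form $\langle\cdot,\cdot\rangle_V$. The norms of $V$ and $V^*$ are $\|\Lambda^{1/2}\cdot\|_H$ and $\|\Lambda^{-1/2}\cdot\|_H$. Hence the spectral projections $P_n:=\mathbb I_{[0,n]}(\Lambda)$ extend to bounded maps from $V^*$ into $V$. In each of $V$, $H$ and $V^*$, they are contractions converging strongly to the identity.

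For $X\in\mathcal W$, the process $P_nX$ is smooth, with coefficients $(P_na,P_nc)$. If (3.1) holds for every $P_nX$, then it holds for $X$ by dominated convergence. ∎

## 4. The path derivative and its adjoint

Consider a family $\varrho_t\in\mathcal L(\mathcal C,E)$, $t\in[0,T]$. In Section 5 it will be the derivative of a coefficient with respect to the path.

**Assumption (C).** There are a finite measure $\nu_0$ on $[-K,0]$ and a weakly measurable map $\kappa:[0,T]\times[-K,0]\to\mathcal L(H,E)$ such that

$$
\varrho_t(\xi)=\int_{[-K,0]}\kappa(t,s)\xi(t+s)\,\nu_0(ds),\qquad\xi\in\mathcal C,
$$

and, for all $t\in[0,T]$ and $r\in[-K,T]$,

$$
\int_{[-K,0]}\|\kappa(t,s)\|\,\nu_0(ds)\le M_0,\qquad\int_{[-K,0]}\|\kappa(r-s,s)\|\,\mathbb I_{[r-T,r]}(s)\,\nu_0(ds)\le M .
$$

These are conditions (C0)–(C2) of [11], written in terms of the jointly measurable density on which (C2) is imposed. The next lemma is the Schur test; it corresponds to [11, Propositions 4.1 and 4.2].

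**Lemma 4.1.** *Under (C),*

$$
\int_0^T\|\varrho_t(\xi)\|_E^2\,dt\le C\int_{-K}^T\|\xi(r)\|_H^2\,dr,\qquad\xi\in\mathcal C,\tag{4.1}
$$

*with $C=M_0M$. The bounded extension $\varrho:L^2(-K,T;H)\to L^2(0,T;E)$ has the adjoint*

$$
\varrho_r^*(\eta)=\int_{[-K,0]}\kappa(r-s,s)^*\eta(r-s)\,\mathbb I_{[r-T,r]}(s)\,\nu_0(ds).\tag{4.2}
$$

*Proof.* Apply the Cauchy–Schwarz inequality for the measure $\|\kappa(t,s)\|\nu_0(ds)dt$. In the factor containing $\xi$, substitute $r=t+s$ for fixed $s$. This gives

$$
\int_0^T\!\!\int_{[-K,0]}\|\kappa(t,s)\|\,\|\xi(t+s)\|\,\|\eta(t)\|\,\nu_0(ds)dt\le\sqrt{M_0M}\,\|\xi\|_{L^2}\|\eta\|_{L^2},
$$

which proves (4.1). It also justifies Fubini's theorem and the same substitution in $\int_0^T\langle\varrho_t(\xi),\eta(t)\rangle dt$, and these yield (4.2). ∎

Now let $\varrho$ be random. Suppose that $(t,\omega)\mapsto\varrho_t(\xi)$ is measurable for each $\xi\in\mathcal C$, and that (4.1) holds with a constant independent of $\omega$. By density, $\omega\mapsto\varrho(\xi)$ is measurable for each $\xi\in L^2(-K,T;H)$.

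For $\eta\in L^2_{\mathbb F}(0,T;E)$, the pathwise adjoint $\varrho^*(\eta)$ is therefore weakly measurable in $\omega$. By Pettis' theorem and (4.1), it belongs to $L^2([-K,T]\times\Omega;H)$. Every $X\in\mathcal W$ is adapted and vanishes on $[-K,0]$, so

$$
\mathbb E\int_0^T\langle\varrho_t(X),\eta(t)\rangle dt=\mathbb E\int_0^T\big\langle X(t),\mathbb E^{\mathcal F_t}[\varrho_t^*(\eta)]\big\rangle dt.\tag{4.3}
$$

## 5. Stochastic maximum principle

### 5.1. The control problem

Let $U$ be a convex subset of a Hilbert space $H_1$. Fix $\gamma\in C([-K,0];H)$ and $v_0\in L^2(-K,0;U)$. The set $\mathcal U$ of admissible controls consists of the $U$-valued processes that equal $v_0$ on $[-K,0]$ and belong to $L^2_{\mathbb F}(0,T;H_1)$ on $[0,T]$. We write $\|u-\bar u\|$ for the distance in the latter space.

Let $\theta=(x,y,z,v)$ range over $\mathcal C\times\mathbb R\times\mathcal L_2^0(\mathbb R)\times H_1$. We regard $b,\sigma,f$ as functions of $(t,\omega,\theta)$ with values in $H,\mathcal L_2^0,\mathbb R$, where $b$ and $\sigma$ do not depend on $(y,z)$. The function $h$ maps $\Omega\times H$ to $\mathbb R$. We assume the following.

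- **(H1)** The processes $b(\cdot,0),\sigma(\cdot,0),f(\cdot,0)$ and the random variable $h(0)$ are square integrable.
- **(H2)** The operators $A,B$ satisfy (A).
- **(H3)** The functions $b,\sigma$ are progressive for fixed $\theta$, and Fréchet differentiable in $\theta$ with uniformly bounded derivatives.
- **(H4)** The same holds for $f$. The function $h$ is $\mathcal F_T$-measurable for each fixed argument, and Fréchet differentiable on $H$ with uniformly bounded derivative.

The coefficients are thus uniformly Lipschitz on separable spaces. Consequently, $b,\sigma,f$ and their directional derivatives are progressive when evaluated along progressive processes.

**Lemma 5.1.** *Assume (H1)–(H4). For each $u\in\mathcal U$, the system (1.1)–(1.2) has a unique solution $(x^u,y^u,z^u)$, with $x^u\in\mathcal X$ and $(y^u,z^u)$ as in (F2). Put $\Theta^u(t):=(x^u_{t-K,t},y^u(t),z^u(t),u_{\mu_1}(t))$. Then, for $u,\bar u\in\mathcal U$,*

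$$
\mathbb E\sup_{t\le T}\|x^u(t)-x^{\bar u}(t)\|_H^2+\mathbb E\int_0^T\|\Theta^u-\Theta^{\bar u}\|^2dt\le C\|u-\bar u\|^2.\tag{5.1}
$$

*Proof.* By Minkowski's inequality, $u_{\mu_1}\in L^2_{\mathbb F}(0,T;H_1)$ and $\|u_{\mu_1}-\bar u_{\mu_1}\|\le\mu_1([-K,0])\|u-\bar u\|$. Existence and uniqueness follow from Lemma 3.1 and (F2).

The process $x^u$ solves the state equation for $\bar u$ with the additional drift

$$
\phi(t)=b(t,x^u_{t-K,t},u_{\mu_1}(t))-b(t,x^u_{t-K,t},\bar u_{\mu_1}(t))
$$

and the analogous diffusion term $\psi$. Since $\|(\phi,\psi)\|_{\mathbb D}\le C\|u-\bar u\|$, Lemma 3.1 bounds the first term of (5.1). Applying (F2) to the BSDE for $(y^u-y^{\bar u},z^u-z^{\bar u})$ bounds the remaining components. ∎

From now on, fix $\bar u\in\mathcal U$, and write $(\bar x,\bar y,\bar z)$ and $\bar\Theta$ for the associated processes. For $\varphi=b,\sigma,f$, the symbols $\partial_x\varphi(t),\dots,\partial_v\varphi(t)$ denote partial derivatives at $\bar\Theta(t)$. The symbol $\partial h$ denotes the gradient of $h$ at $\bar x_{\mu_2}(T)$. The path derivatives are

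$$
\rho_{\varphi,t}(\xi):=\partial_x\varphi(t)(\xi_{t-K,t}),\qquad\xi\in\mathcal C .
$$

They satisfy $\|\rho_{\varphi,t}(\xi)\|\le C\sup_{r\le t}\|\xi(r)\|_H$. The last hypothesis is the kernel condition.

- **(H5)** For every $\omega$, the families $\rho_b,\rho_\sigma,\rho_f$ satisfy (C), with $M_0$ and $M$ independent of $\omega$.

**Remark 5.1.** These are the hypotheses of [11], with three differences of presentation. The integrability of $f(\cdot,0)$ and $h(0)$ is tacit there, being needed to solve (1.2). Continuity of the derivatives is assumed there and is not needed here. Finally, (H5) is imposed there for all values of the arguments and is applied along $\bar\Theta$ to define the adjoint operators; we state it only along $\bar\Theta$.

### 5.2. The adjoint equation

Let $k$ solve

$$
dk(t)=\partial_yf(t)k(t)\,dt+k(t)\,\partial_zf(t)\,dw(t),\qquad k(0)=-1 .
$$

The coefficients are bounded, so $k\in C^2_{\mathbb F}([0,T];\mathbb R)$. Also $k<0$, since $-k$ is a stochastic exponential.

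Let $m$ be the image of $\mu_2$ under $s\mapsto T+s$, restricted to $(0,T]$. Under (H5), the adjoint equation of [11] is

$$
\begin{aligned}
p(t)={}&-\int_{(t,T]}\mathbb E^{\mathcal F_s}[k(T)\partial h]\,m(ds)-\int_t^Tq(s)\,dw(s)\\
&+\int_t^T\Big\{A^*(s)p(s)+B^*(s)q(s)+\mathbb E^{\mathcal F_s}\big[\rho^*_{b,s}(p)+\rho^*_{\sigma,s}(q)-\rho^*_{f,s}(k)\big]\Big\}ds .
\end{aligned}\tag{5.2}
$$

As in [11], a solution is a pair $(p,q)\in\mathbb D^*$, extended by zero to $(T,T+K]$, for which (5.2) holds in $V^*$ for $dt\times dP$-almost all $(t,\omega)$. By (4.2), the anticipated terms at time $s$ use only the values of $p,q,k$ on $[s,(s+K)\wedge T]$.

For $X\in\mathcal W$ with $dX=a\,dt+c\,dw$, define

$$
\begin{aligned}
\mathcal SX&:=\big(a-AX-\rho_b(X),\ c-BX-\rho_\sigma(X)\big)\in\mathbb D,\\
\ell(X)&:=-\mathbb E\Big[k(T)\langle\partial h,X_{\mu_2}(T)\rangle+\int_0^Tk(t)\rho_{f,t}(X)\,dt\Big].
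\end{aligned}
$$

**Proposition 5.1.** *Under (H1)–(H4), there is a unique $(p,q)\in\mathbb D^*$ such that*

$$
\langle\!\langle\mathcal SX,(p,q)\rangle\!\rangle=\ell(X)\qquad\text{for all }X\in\mathcal W.\tag{5.3}
$$

*If (H5) also holds, this pair is the unique solution of (5.2).*

*Proof.* Apply Lemma 3.1 with $\mathfrak b=\rho_b$, $\mathfrak s=\rho_\sigma$ and $\gamma=0$. It shows that $\mathcal S:\mathcal W\to\mathbb D$ is a linear bijection, and that

$$
|\ell(X)|\le C\Big(\mathbb E\sup_{t\le T}\|X(t)\|_H^2\Big)^{1/2}\le C\|\mathcal SX\|_{\mathbb D}.
$$

Thus $\ell\circ\mathcal S^{-1}$ is a bounded linear functional on $\mathbb D$. It is represented by exactly one $(p,q)\in\mathbb D^*$, which proves the first assertion.

Now assume (H5), and take any $(p,q)\in\mathbb D^*$. Let $\zeta$ be the continuous version of the martingale $-\mathbb E^{\mathcal F_s}[k(T)\partial h]$. Let $G$ be the expression in braces in (5.2), which lies in $L^2_{\mathbb F}(0,T;V^*)$ by (A) and Section 4. For $X\in\mathcal W$, conditioning and (4.3) give

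$$
\begin{aligned}
\mathbb E\int_{(0,T]}\langle\zeta,X\rangle dm&=-\mathbb E\big[k(T)\langle\partial h,X_{\mu_2}(T)\rangle\big],\\
\mathbb E\int_0^T\langle G,X\rangle dt&=\langle\!\langle(AX+\rho_b(X),BX+\rho_\sigma(X)),(p,q)\rangle\!\rangle-\mathbb E\int_0^Tk(t)\rho_{f,t}(X)\,dt .
\end{aligned}
$$

Hence (3.1) is exactly the identity in (5.3). By Lemma 3.2, the pair $(p,q)$ solves (5.2) if and only if it satisfies (5.3). ∎

### 5.3. The maximum principle

With $(p,q)$ given by (5.3), the Hamiltonian is

$$
\mathcal H(t,\theta):=\langle b(t,\theta),p(t)\rangle+\langle\sigma(t,\theta),q(t)\rangle-k(t)f(t,\theta).
$$

Write $\partial_v\mathcal H(t):=\partial_v\mathcal H(t,\bar\Theta(t))$ for $t\le T$, and set $\partial_v\mathcal H(t):=0$ for $t>T$. Define $\mathcal G\in L^2_{\mathbb F}(0,T;H_1)$ by

$$
\mathcal G(t):=\mathbb E^{\mathcal F_t}\Big[\int_{[-K,0]}\partial_v\mathcal H(t-s)\,\mu_1(ds)\Big].
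$$

For $u\in\mathcal U$ and $\varphi=b,\sigma,f,\mathcal H$, introduce the Taylor remainders

$$
\begin{aligned}
R_\varphi(t)&:=\varphi(t,\Theta^u(t))-\varphi(t,\bar\Theta(t))-\partial_\theta\varphi(t,\bar\Theta(t))\big(\Theta^u(t)-\bar\Theta(t)\big),\\
R_h&:=h(x^u_{\mu_2}(T))-h(\bar x_{\mu_2}(T))-\langle\partial h,x^u_{\mu_2}(T)-\bar x_{\mu_2}(T)\rangle .
\end{aligned}
$$

Then $R_{\mathcal H}=\langle R_b,p\rangle+\langle R_\sigma,q\rangle-kR_f$.

**Proposition 5.2.** *Under (H1)–(H4), every $u\in\mathcal U$ satisfies*

$$
J(u)-J(\bar u)=\mathbb E\int_0^T\langle\mathcal G,u-\bar u\rangle dt+\mathcal R(u),\qquad\mathcal R(u):=\mathbb E\Big[\int_0^TR_{\mathcal H}\,dt-k(T)R_h\Big].\tag{5.4}
$$

*Moreover, $\mathcal R(u)=o(\|u-\bar u\|)$ as $u\to\bar u$ in $\mathcal U$.*

*Proof.* Put $X:=x^u-\bar x\in\mathcal W$, $Y:=y^u-\bar y$, $Z:=z^u-\bar z$ and $\delta:=u_{\mu_1}-\bar u_{\mu_1}$. Subtracting the equations for $u$ and $\bar u$ gives

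$$
\begin{aligned}
\mathcal SX&=(\partial_vb\,\delta+R_b,\ \partial_v\sigma\,\delta+R_\sigma),\\
-dY&=\big[\rho_f(X)+\partial_yf\,Y+\langle\partial_zf,Z\rangle+\langle\partial_vf,\delta\rangle+R_f\big]dt-Z\,dw,\\
Y(T)&=\langle\partial h,X_{\mu_2}(T)\rangle+R_h .
\end{aligned}
$$

The scalar product rule yields

$$
d(kY)=-k\big[\rho_f(X)+\langle\partial_vf,\delta\rangle+R_f\big]dt+k(Z+Y\partial_zf)\,dw .
$$

The stochastic integral is a martingale by the Burkholder–Davis–Gundy inequality, since $\sup|k|$ and $(\int_0^T\|Z+Y\partial_zf\|^2dt)^{1/2}$ are square integrable. As $k(0)=-1$, taking expectations gives

$$
Y(0)=\ell(X)-\mathbb E\int_0^Tk\big(\langle\partial_vf,\delta\rangle+R_f\big)dt-\mathbb E[k(T)R_h].
$$

By (5.3), we may replace $\ell(X)$ with $\langle\!\langle\mathcal SX,(p,q)\rangle\!\rangle$. Therefore

$$
J(u)-J(\bar u)=\mathbb E\int_0^T\langle\partial_v\mathcal H(t),\delta(t)\rangle dt+\mathcal R(u).
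$$

Insert the definition of $\delta$, substitute $r=t+s$ for fixed $s$, and condition on $\mathcal F_r$. Since $u-\bar u$ vanishes before time $0$ and $\partial_v\mathcal H$ vanishes after time $T$, we obtain (5.4).

To estimate $\mathcal R(u)$, set

$$
\varepsilon_u(t):=\frac{\|R_b(t)\|+\|R_\sigma(t)\|+|R_f(t)|}{\|\Theta^u(t)-\bar\Theta(t)\|},\qquad\varepsilon_u':=\frac{|R_h|}{\|X_{\mu_2}(T)\|_H},
$$

with $0/0:=0$. Both ratios are bounded by a constant, because the derivatives are bounded. The Cauchy–Schwarz inequality and (5.1) give

$$
|\mathcal R(u)|\le C\|u-\bar u\|\,\Big(\mathbb E\int_0^T\varepsilon_u^2\big(\|p\|_H^2+\|q\|^2+k^2\big)dt+\mathbb E\big[(\varepsilon_u')^2k(T)^2\big]\Big)^{1/2}.
$$

By (5.1), every sequence $u_n\to\bar u$ has a subsequence along which both denominators tend to zero almost everywhere. Along it, $\varepsilon_{u_n}$ and $\varepsilon'_{u_n}$ tend to zero almost everywhere, by the definition of the Fréchet derivative. The processes $p,q,k$ do not depend on $n$, so the last factor tends to zero by dominated convergence. ∎

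**Theorem 5.1.** *Assume (H1)–(H5), and let $\bar u$ minimize $J$ over $\mathcal U$. Then the adjoint equation (5.2) has a unique solution $(p,q)$, and for $dt\times dP$-almost all $(t,\omega)$,*

$$
\Big\langle\mathbb E^{\mathcal F_t}\Big[\int_{[-K,0]}\partial_v\mathcal H(t-s)\,\mu_1(ds)\Big],\,v-\bar u(t)\Big\rangle_{H_1}\ge0\qquad\text{for all }v\in U.\tag{5.5}
$$

*Under (H1)–(H4) alone, (5.5) holds with the pair $(p,q)$ defined by (5.3).*

*Proof.* By Proposition 5.1, it suffices to prove the last assertion. For $u\in\mathcal U$ and $\tau\in(0,1]$, the control $\bar u+\tau(u-\bar u)$ is admissible. Optimality and Proposition 5.2 give

$$
0\le\tau\,\mathbb E\int_0^T\langle\mathcal G,u-\bar u\rangle dt+o(\tau).
$$

Hence $\mathbb E\int_0^T\langle\mathcal G,u-\bar u\rangle dt\ge0$ for every $u\in\mathcal U$.

Fix $v\in U$. Take $u=v$ on the progressive set $\{(t,\omega):t>0,\ \langle\mathcal G(t),v-\bar u(t)\rangle<0\}$, and $u=\bar u$ elsewhere. The last inequality shows that this set is null. Letting $v$ range over a countable dense subset of $U$ proves (5.5). ∎

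### 5.4. A sufficient condition

Formula (5.4) also gives the sufficiency result [11, Theorem 5.2].

**Theorem 5.2.** *Assume (H1)–(H4). Let $\bar u\in\mathcal U$ satisfy (5.5), with $(p,q)$ defined by (5.3). If $h$ is almost surely convex and $\mathcal H(t,\cdot)$ is convex for almost all $(t,\omega)$, then $\bar u$ is optimal.*

*Proof.* Convexity gives $R_{\mathcal H}\ge0$ and $R_h\ge0$. Since $k(T)<0$, we have $\mathcal R(u)\ge0$. The other term on the right of (5.4) is nonnegative by (5.5). ∎

## 6. An application to proportional delay

In the proof of Proposition 5.1, (H5) entered only through the bound (4.1). Theorem 5.1 therefore holds, with the adjoint equation (5.2), whenever (H1)–(H4) hold and $\rho_b,\rho_\sigma,\rho_f$ satisfy (4.1) uniformly in $\omega$.

For example, let $K=T$ and $b(t,x,v)=\tilde b(t,x(t/2),v)$. Assume (H1)–(H4), and assume (H5) for $\sigma$ and $f$. Then $\rho_{b,t}(\xi)=D(t)\xi(t/2)$, where $D(t)$ is the derivative of $\tilde b$ in its second argument along $\bar\Theta$.

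If $D(t)\ne0$ for uncountably many $t$, then (C) fails, because $\nu_0$ would need an atom at $-t/2$ for each such $t$. However, (4.1) holds, since $D$ is bounded and $\int_0^T\|\xi(t/2)\|_H^2dt\le2\|\xi\|_{L^2}^2$. Thus (5.2) has a unique solution, with

$$
\rho^*_{b,s}(p)=2D(2s)^*p(2s)\,\mathbb I_{[0,T/2]}(s),
$$

and every optimal control satisfies (5.5).

## References

1. A. Bensoussan, Stochastic maximum principle for distributed parameter systems, *J. Franklin Inst.* 315 (1983), 387–406.
2. J.-M. Bismut, Conjugate convex functions in optimal stochastic control, *J. Math. Anal. Appl.* 44 (1973), 384–404.
3. L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, *Automatica* 46 (2010), 1074–1080.
4. G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650.
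5. M. Fuhrman and G. Tessitore, Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control, *Ann. Probab.* 30 (2002), 1397–1465.
6. G. Guatteri and F. Masiero, Stochastic maximum principle for problems with delay with general dependence on the past, arXiv:2002.03953.
7. G. Guatteri, F. Masiero and C. Orrieri, Stochastic maximum principle for SPDEs with delay, *Stochastic Process. Appl.* 127 (2017), 2396–2427.
8. Y. Hu, G. Liu and S. Tang, Vector- and operator-valued backward stochastic equations with finite-variation drivers and a maximum principle for singular stochastic control in infinite dimensions, arXiv:2610.01545.
9. Y. Hu and S. Peng, Maximum principle for optimal control of stochastic system of functional type, *Stochastic Anal. Appl.* 14 (1996), 283–301.
10. N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, *J. Soviet Math.* 16 (1981), 1233–1277.
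11. G. Liu, J. Song and M. Wang, Anticipated backward stochastic evolution equations and maximum principle for path-dependent systems in infinite dimensions, arXiv:2504.18798.
12. G. Liu and M. Wang, Maximum principle for stochastic delay evolution equations with jumps, arXiv:2612.01344.
13. Q. Lü and X. Zhang, *General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions*, Springer, 2014.
14. É. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, *Systems Control Lett.* 14 (1990), 55–61.
15. S. Peng, A general stochastic maximum principle for optimal control problems, *SIAM J. Control Optim.* 28 (1990), 966–979.
16. S. Peng, Backward stochastic differential equations and applications to optimal control, *Appl. Math. Optim.* 27 (1993), 125–144.
17. S. Peng and Z. Yang, Anticipated backward stochastic differential equations, *Ann. Probab.* 37 (2009), 877–902.
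18. C. Prévôt and M. Röckner, *A Concise Course on Stochastic Partial Differential Equations*, Lecture Notes in Math. 1905, Springer, 2007.
19. L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimum systems I, *Automat. Remote Control* 20 (1959), 1288–1302.
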